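\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf Cardinality Constraints for Many Investors:\\
The Sharp Gap of an $l_1$ Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution that follows a short list of assets must choose that list for many
clients at once. We study this problem for long-only expected utility investors
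with bounded relative risk aversion, in markets whose price relatives are bounded
away from zero and have bounded second moments. Consider the smallest $l_1$ norm of
a vector of position limits under which every investor loses at most a fee $\eps$.
We show that this convex quantity is a lower bound on the number of mutual funds
needed at fee $\eps$, and that $O(1/\eps)$ times as many individual assets suffice
at fee $2\eps$. Hence $K$-fund separation, exact or approximate, reduces to a common
list of $O(K/\eps)$ assets, however large the number $d$ of available assets is.
The factor $1/\eps$ is sharp. For the class of all such investors, linear
programming and sampling find a list with this size guarantee and fee $3\eps$ from
$O(\eps^{-2}\log(d/\eps))$ independent observations, in time
$\exp(O(\eps^{-1/2}))\poly(d)$. The exponent $1/2$ is optimal under the Exponential
Time Hypothesis. The same reduction shows that testing exact stochastic spanning is
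coNP-hard, even for one additional asset.
\end{abstract}

\section{Introduction}

Large equity markets list thousands of stocks, and monitoring each of them is
costly. \citet{du2022} therefore study expected utility maximization (EUM) under a
cardinality constraint. For a given utility function, they relate the constrained
problem to an $l_1$-regularized one through a single crossing condition, and they
analyze its sample average approximation (SAA) under sub-Gaussian tails and
restricted strong convexity. In their experiments a few dozen stocks suffice for
the S\&P 500 and a few hundred for the Russell 2000. The count varies with the
utility function, and they leave other types of investors for future work.

This variation matters because the list of assets is often shared. A pension plan
or an advisory firm selects one list, and its clients choose their own weights. For
a single investor with a smooth utility, Maurey's sampling argument
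\citep{pisier1981} or the Frank--Wolfe method \citep{clarkson2010} gives
$O(1/\eps)$ assets with loss $\eps$. The union of these selections over a continuum
of investors can be far larger than necessary.

Finance has two classical ways of reducing a market for a class of investors.
Mutual fund theorems give conditions on preferences or returns under which a few
funds suffice \citep{cass1970,ross1978,sst2009,framstad2026}, but those funds may
hold every asset. Stochastic spanning asks whether a given set of assets suffices
for all risk-averse investors \citep{ahpt2019}, and \citet{ast2024} search for a
sparse spanning set by a greedy method with asymptotic guarantees. In optimization,
\citet{gms2023} bound the number of solutions needed to cover a class of
objectives. The closest guarantees that we know are those of \citet{bhr2016} for
$d$ points in the Euclidean unit ball. If the convex hull of some $k$ points is
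within $\eps$ of all of them, they find $O(k\eps^{-2}\log d)$ points with error
$2\eps$, or $O(k\eps^{-2/3})$ points with error $O(\eps^{1/3})$. There the targets
are listed explicitly, whereas ours solve infinitely many optimization problems.
These results leave open the following question:
\begin{center}
\emph{In a given market, how many assets does a class of investors need,\\
and can a convex program find them?}
\end{center}

We answer it up to a factor $O(1/\eps)$ in size and a constant factor in the fee,
assuming bounded relative risk aversion, a positive lower bound on price relatives,
and bounded second moments. The $l_1$ norm of one long-only portfolio is always one.
We apply it instead to a vector of position limits shared by all investors. Its
minimum determines both the number of funds and the number of assets to the stated
accuracy (Theorem~\ref{thm:main}), and an SAA version finds the assets from data
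(Theorem~\ref{thm:saa}). Neither single crossing nor restricted strong convexity
is needed. We then prove three lower bounds for the class of all such investors.
The factor $1/\eps$ is sharp, the sample size has the optimal order when $d$
exceeds a fixed power of $1/\eps$, and the exponent in the running time is optimal
under the Exponential Time Hypothesis (ETH). All proofs are in the Supplementary
Material.

\section{Market Characteristics}\label{sec:market}

Let $X=(X_1,\ldots,X_d)^\top$ be the random vector of price relatives, and let
$\Delta_d=\{w\in\RR_+^d:\sum_jw_j=1\}$. As in \citet{du2022}, price relatives have a
positive lower bound, which we take as the unit of wealth.

\begin{definition}[Bounded Risk Aversion]
For $\gamma>0$, let $\cU_\gamma$ be the set of continuously differentiable
$u:[1,\infty)\to\RR$ such that $u(1)=0$, $u'(1)=1$, $u'$ is nonincreasing, and
$x^\gamma u'(x)$ is nondecreasing.
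\end{definition}

Up to normalization, these are the increasing concave utilities whose relative risk
aversion $-xu''(x)/u'(x)$ is at most $\gamma$. They may be linear on intervals.

\begin{assumption}\label{ass}
(a) $X_j\ge1$ and $\EE X_j^2\le R^2$ for every $j$.
(b) The class of investors $\cU$ is a nonempty subset of $\cU_\gamma$.
\end{assumption}

The dependence among assets is arbitrary. Throughout, $c$ and $C$ denote positive
constants that depend only on $\gamma$ and $R$ and may change from line to line.
For a utility $u$ we write $U(w)=\EE u(w^\top X)$ and $U^*=\max_{\Delta_d}U$.

\begin{definition}[Serving an Investor]
A portfolio $w\in\Delta_d$ \emph{serves $u$ at fee $\eps\ge0$} if
\[
\EE u(e^{\eps}w^\top X)\ge U^* .
\]
A subset of $\RR^d$ serves $\cU$ at fee $\eps$ if it contains such a portfolio for
each $u\in\cU$. A \emph{menu} $S\subseteq[d]$ does so if the set of portfolios
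supported on $S$ does.
\end{definition}

Thus a proportional addition of about $\eps$ to initial wealth compensates the
investor for the restriction. The numbers of assets and of funds that $\cU$ needs are
\begin{align*}
A(\eps)&=\min\{|S|:\text{ the menu $S$ serves $\cU$ at fee }\eps\},\\
F(\eps)&=\min\{\dim V:\text{ the linear subspace $V\subseteq\RR^d$ serves $\cU$ at fee }\eps\}.
\end{align*}
A basis of $V$ is a collection of funds. A fund may hold every asset, may contain
short positions, and may itself be sold short. Only the investor's net position has
to be long-only. Exact $K$-fund separation means $F(0)\le K$.

\section{Statistical Methodology}

\subsection{Sparsity-Induced Menus}

Restricting investors to $S$ amounts to imposing the position limits $w\le z$,
where $z$ is the indicator vector of $S$. Allowing fractional limits gives
\begin{equation}\label{eq:relax}
\Lambda(\eps)=\min_{z\in\RR_+^d}\|z\|_1\quad\text{subject to}\quad
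\{w:w\le z\}\text{ serves $\cU$ at fee }\eps .
\end{equation}
The feasible set is closed by compactness of $\Delta_d$, and convex by concavity of
the utilities. The objective is the sum over assets of the largest position taken
in that asset, a penalty familiar from simultaneous sparse approximation
\citep{tropp2006}. Our main result bounds the gap of this relaxation in every market.

\begin{theorem}[Equivalence of Limits, Funds and Assets]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eps\in(0,1]$,
\[
\Lambda(\eps)\le F(\eps)\le A(\eps)
\qquad\text{and}\qquad
A(2\eps)\le\frac{C}{\eps}\,\Lambda(\eps).
\]
More precisely, let $z$ be feasible for \eqref{eq:relax}, and draw
$\lceil C\|z\|_1/\eps\rceil$ assets independently from the distribution
$z/\|z\|_1$. With probability at least $1-\exp(-\eps^{-1/2})$, the resulting menu
serves $\cU$ at fee $2\eps$, and each investor needs at most $C/\eps$ of its assets.
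\end{theorem}

\begin{corollary}[From Funds to Assets]\label{cor}
Under Assumption~\ref{ass}, if $K$ funds serve $\cU$ at fee $\eps\in(0,1]$, then
at most $CK/\eps$ individual assets serve $\cU$ at fee $2\eps$.
\end{corollary}

For a single investor $\Lambda(\eps)=1$, and we recover Maurey's bound. The content
of Theorem~\ref{thm:main} is that rounding for an infinite-dimensional class costs
the same factor, with no logarithm of $d$, $K$ or $1/\eps$. When separation is
exact and all investors hold nonnegative combinations of long-only funds,
Corollary~\ref{cor} can be obtained by sparsifying each fund. That argument does
not extend to the general case: short positions in the sparsified funds destroy
nonnegativity, and approximate separation introduces first-order losses.

The proof balances two quantities. After $k$ draws from a nearly optimal portfolio,
an investor who may reoptimize the weights fails to be served with probability at
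most $2\exp(-ck\sqrt\eps)$, provided that $k\ge C/\eps$. At accuracy $\eps$ there
are only $\exp(C/\sqrt\eps)$ distinguishable investors. The two exponents match
when $k$ is of order $1/\eps$.

Smoothness and concavity alone would not give this result. Let $k$ be odd, $d=2k$,
and $X_j=2+\xi_j$ for independent fair signs $\xi_j$. For each $J\subset[d]$ of
size $k$, consider a risk-neutral investor whose beliefs have density
$1+\frac12\operatorname{sign}(\sum_{j\in J}\xi_j)$. This investor sees the same
premium, of order $k^{-1/2}$, on each asset in $J$, and none elsewhere. The limits
$z_j=1/k$ have norm two and serve everyone exactly. A menu with fee
$\eps=ck^{-1/2}$ must meet every $J$, so it needs more than $k\asymp\eps^{-2}$
assets. It is therefore essential that our investors share one law of returns.

\subsection{Sample Average Approximation}

Problem \eqref{eq:relax} involves unknown expectations and infinitely many
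investors. We first replace the investors by a finite family. Put
$\varrho(u,v)=\sup_{x\ge1}|u(x)-v(x)|/x^2$.

\begin{definition}[Net]
An \emph{$\eta$-net} for $\cU$ is a finite family $\cN$ of nondecreasing, concave,
$1$-Lipschitz, piecewise linear functions on $[1,\infty)$ such that each member of
$\cU$ is within $\varrho$-distance $\eta$ of a member of $\cN$, and conversely.
\end{definition}

Lemma~\ref{lem:net} provides a net of $\exp(C\eta^{-1/2})$ functions with at most
$C\eta^{-2}$ pieces each, and constructs it explicitly for $\cU=\cU_\gamma$.

Let $X^{(1)},\ldots,X^{(n)}$ be independent copies of $X$. To handle heavy tails,
let $\bar X^{(i)}$ be $X^{(i)}$ with each coordinate clipped at $R^2/\eta$, and set
\[
H_{v,a}(w)=\frac1n\sum_{i=1}^nv\big(e^aw^\top\bar X^{(i)}\big).
\]
With $c_1=(e^3R)^{-\gamma}$, the sample version of \eqref{eq:relax} is
\begin{equation}\label{eq:lp}
\begin{split}
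\min_{z,\,(w^v)}\ \|z\|_1\quad\text{subject to}\quad
&w^v\in\Delta_d,\quad w^v\le z,\\
&H_{v,\eps}(w^v)\ge\max_{\Delta_d}H_{v,0}-c_1\eps/4\qquad(v\in\cN).
\end{split}
\end{equation}
Each maximum on the right is a linear program. Once these are computed,
\eqref{eq:lp} is a linear program as well.

\subsection{Algorithm}

Algorithm~\ref{alg} solves \eqref{eq:lp} and samples assets in proportion to their
limits. It does not need to know any funds, or their number.

\begin{algorithm}[ht]
\caption{Menu Selection by Position Limits.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $X^{(1)},\ldots,X^{(n)}$, a fee $\eps$, and the bounds $\gamma,R$.
\STATE Set $\eta=c\eps$, take an $\eta$-net $\cN$ for $\cU$, and clip the observations.
\STATE Compute $\max_{\Delta_d}H_{v,0}$ for each $v\in\cN$.
\STATE Solve \eqref{eq:lp} to obtain $\hat z$.
\STATE Draw $\lceil C\|\hat z\|_1/\eps\rceil$ assets independently from $\hat z/\|\hat z\|_1$.
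\ENSURE The set $\hat S$ of assets drawn.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[SAA Performance]\label{thm:saa}
Let Assumption~\ref{ass} hold, $\eps\in(0,1/2]$, $\delta\in(0,1)$, and
$n\ge C\eps^{-2}\log(d/(\eps\delta))$. With probability at least
$1-\delta-\exp(-(2\eps)^{-1/2})$, the menu $\hat S$ serves $\cU$ at fee $3\eps$
under the true law of $X$, and
\[
\Lambda(3\eps/2)\le\|\hat z\|_1\le\Lambda(\eps),\qquad
|\hat S|\le\frac C\eps F(\eps)\le\frac C\eps A(\eps).
\]
Given the net, the running time is polynomial in $1/\eps$ and the sizes of the data
and the net. For $\cU=\cU_\gamma$, the total time is
$\exp(C\eps^{-1/2})\poly(n,d)$.
\end{theorem}

As usual, running times suppress polynomial factors in the bit length of the data.
The value $\|\hat z\|_1$ is also a lower confidence bound: with probability at
least $1-\delta$, no smaller number of funds serves $\cU$ at fee $\eps$.

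\section{Particular Cases and Lower Bounds}

\subsection{Notable Particular Cases}

The logarithmic utilities $\log(x+b)$, $b\ge0$, have normalized marginal utility
$1/(1+p(x-1))$, where $p=1/(1+b)$. The power utilities have marginal utility
$x^{-p}$, $0\le p\le\gamma$. In both families
$\varrho(u_p,u_{p'})\le|p-p'|$. They therefore have nets of size $O(1/\eta)$, and
Algorithm~\ref{alg} runs in time polynomial in $n$, $d$ and $1/\eps$. In the rest
of this section we take the full class $\cU=\cU_\gamma$.

\subsection{The Number of Assets}

\begin{theorem}[Sharpness of the Gap]\label{thm:gap}
For every $\gamma>0$ there is $c>0$ such that, for all $0<\eps\le c$ and all
integers $1\le K\le\exp(c\eps^{-1/2})$, some market with price relatives in $[1,5]$
satisfies
\[
\Lambda(0)\le F(0)\le K\qquad\text{and}\qquad A(\eps)\ge cK/\eps .
\]
\end{theorem}

The order of the bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor} is thus
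optimal, even if the fee may grow by any constant factor. A restriction on $K$ is
natural, since one fund for each member of a $c\eps$-net always suffices.

\subsection{The Sample Size}

\begin{theorem}[Sample Size]\label{thm:sample}
Let $0<\eps\le1/40$ and $d\ge256$. Suppose that, in every market with price
relatives in $\{1,2\}$ and $F(0)\le2$, a procedure using $n$ independent
observations returns, with probability at least $1/2$, a menu of at most $\sqrt d$
assets that serves $\cU_\gamma$ at fee $3\eps$. Then $n\ge c\,\eps^{-2}\log d$.
\end{theorem}

For fixed $\delta$ and $d\ge C\eps^{-2}$, this matches Theorem~\ref{thm:saa}.

\subsection{The Running Time}

One might hope to avoid the net by searching efficiently for an investor who is
poorly served. The next result rules this out, even when the law of returns is
known. Recall that ETH asserts that 3-SAT has no subexponential algorithm
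\citep{ipz2001}.

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Fix $\gamma>0$ and $\delta\in(0,1/2)$. The input is a fee $\eps$ and a rational
$n\times d$ matrix with entries in $[2,5]$, whose rows are equally likely
scenarios. Consider the problem of distinguishing between the following cases.
\begin{enumerate}
\item[(i)] A menu of at most $d^{\delta}$ assets serves every nondecreasing concave
utility at fee zero.
\item[(ii)] For the class $\cU_\gamma$, $A(\eps)\ge F(\eps)\ge\Lambda(\eps)\ge cd$.
\end{enumerate}
This problem is NP-hard, even with $1/\eps=O(n^2)$. Under ETH it cannot be solved
in time $\exp(\eps^{-1/2+\delta})\poly(n,d)$. Moreover, it is coNP-hard to decide
whether a given menu of $d-1$ assets serves every nondecreasing concave utility at
fee zero.
\end{theorem}

Under ETH, reducing the exponent $1/2$ in Theorem~\ref{thm:saa} would thus forfeit
even a $d^{1-2\delta}$ approximation of the smallest menu. For randomized
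algorithms the same conclusion holds under the randomized form of ETH. The last
assertion concerns stochastic spanning in the sense of \citet{ahpt2019}. Unless
$\mathrm P=\mathrm{NP}$, it has no exact polynomial-time test on general empirical
distributions.

\section{Conclusion}

Under Assumption~\ref{ass}, fund separation, small menus and small position limits
describe the same property of a market, up to a factor $O(1/\eps)$ in size and a
doubling of the fee. Position limits are the convex description of the three, and
they can be estimated from a number of observations that is logarithmic in $d$.
This justifies $l_1$ methods for cardinality-constrained EUM without any condition
on the dependence among assets.

We have not optimized the constants, and we make no claim about empirical
performance. Our model has one period, independent observations and long-only net
positions. Serial dependence, net short sales and the cost of changing a menu over
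time remain open.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Equivalence of Limits, Funds and Assets}

\subsection{Utility Functions}

Every $u\in\cU_\gamma$ satisfies $x^{-\gamma}\le u'(x)\le1$, and
$0\le u'(x)-u'(y)\le\gamma\log(y/x)$ for $x\le y$. Thus $u'$ is $\gamma$-Lipschitz
and $|u''(x)|\le\gamma/x$ almost everywhere.

Let $W=w^\top X$ with $w\in\Delta_d$. The derivative of $s\mapsto\EE u(e^sW)$ is
$\EE[e^sWu'(e^sW)]$. For $0\le s\le3$ it is at most $C_1=e^3R$. It is at least
$\EE(e^sW)^{-\gamma}\ge c_1=(e^3R)^{-\gamma}$, by Jensen's inequality. Hence
\begin{equation}\label{eq:fee}
c_1(b-a)\le\EE u(e^bW)-\EE u(e^aW)\le C_1(b-a),\qquad 0\le a\le b\le3 .
\end{equation}
We also have
\begin{equation}\label{eq:breg}
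(u'(x)-u'(y))^2\le2\gamma\,[u(y)+u'(y)(x-y)-u(x)] .
\end{equation}
Indeed, the bracket is the integral of $|u'(s)-u'(y)|$ over the interval between
$y$ and $x$. The integrand is $\gamma$-Lipschitz and rises from zero to
$|u'(x)-u'(y)|$.

The next lemma adapts the coding argument of \citet{kt1959} to the half-line.

\begin{lemma}[Nets]\label{lem:net}
For $\eta\in(0,1]$, the class $\cU_\gamma$ can be partitioned into at most
$\exp(C\eta^{-1/2})$ sets of $\varrho$-diameter at most $\eta$. Every
$\cU\subseteq\cU_\gamma$ has an $\eta$-net of at most this size whose members have
at most $C\eta^{-2}$ pieces. For $\cU=\cU_\gamma$, such a net can be computed in
time $\exp(C\eta^{-1/2})$.
\end{lemma}

\begin{proof}
It suffices to obtain accuracy $C\eta$ and then rescale $\eta$. Put $x_0=1$ and
$x_{i+1}=x_i(1+\sqrt{\eta x_i})$, stopping at the first index $I$ with
$x_I>1/\eta$. Since $(1+s)^{-1/2}\le1-s/4$ on $[0,1]$, we have
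$x_{i+1}^{-1/2}\le x_i^{-1/2}-\sqrt\eta/4$. Thus $I\le4/\sqrt\eta$. Also
$x_{i+1}\le2x_i$, and consecutive step lengths differ by a factor of at most
$2^{3/2}$.

Let $y_i$ be $u(x_i)$ rounded down to a multiple of $\eta x_i^2$, and call
$(y_0,\ldots,y_I)$ the code of $u$. The $i$th step has length
$\sqrt\eta\,x_i^{3/2}$ and $|u''(x)|\le\gamma/x$. Linear interpolation over that
step, and linear extrapolation from the preceding step, therefore have error at
most $C\eta x_i^2$. Given $y_{i-1}$ and $y_i$, this leaves at most $C$ explicit
candidates for $y_{i+1}$. The same holds for $y_1$, because $u(1)=0$ and $u'(1)=1$.
We obtain a list of at most $C^I$ candidate codes. Two utilities whose values
differ by at most $C\eta x_i^2$ at every knot are within $\varrho$-distance $C\eta$.
On $[1,x_I]$ this follows by interpolation, and beyond $x_I$ it follows from
$0\le u(x)\le x\le\eta x^2$. This gives the partition.

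For $u\in\cU_\gamma$ put $g_k=u'(e^{k\eta})$. Let $v_g$ be the continuous function
that vanishes at $1$, has slope $g_k$ on $[e^{k\eta},e^{(k+1)\eta}]\cap[1,x_I]$,
and is constant after $x_I$. It has the required shape and number of pieces.
Moreover $|v_g(x)-u(x)|\le\gamma\eta x$ on $[1,x_I]$, so $\varrho(u,v_g)\le C\eta$.
Taking $v_g$ for one member of $\cU$ with each occurring code gives a net.

Finally, the sequences arising from $\cU_\gamma$ are exactly those with
\[
g_0=1,\qquad e^{-\gamma\eta}g_k\le g_{k+1}\le g_k .
\]
For the converse direction, interpolate $\log u'$ linearly in $\log x$. For each
candidate code, add the linear constraints
$|v_g(x_i)-y_i|\le(1+\gamma)\eta x_i^2$ for all $i$, and keep one solution $v_g$ if
the system is feasible. The code of each $u\in\cU_\gamma$ gives a feasible system,
and the solution kept is within $C\eta$ of $u$. Every solution kept is within
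$C\eta$ of $\cU_\gamma$.
\end{proof}

\subsection{Random Convex Hulls}

We use symmetrization, the contraction principle and Bernstein's inequality in
their standard forms \citep{blm2013}, together with the inequality of
\citet{bousquet2002}. To state the latter, let $Z$ be the supremum of the averages
of $k$ independent, identically distributed observations over a separable class of
centered functions. If the functions are bounded in absolute value by $b$ and have
variance at most $\sigma^2$, then
\begin{equation}\label{eq:bous}
\PP\Big(Z\ge\EE Z+\sqrt{2s(\sigma^2+2b\,\EE Z)/k}+\frac{bs}{3k}\Big)\le e^{-s},
\qquad s>0 .
\end{equation}

A sample mean deviates by $t$ with a probability whose exponent is of order $kt^2$.
For the convex hull of the sample, the exponent improves to $kt$.

\begin{lemma}[Distance to a Random Hull]\label{lem:hull}
Let $\phi,\phi_1,\ldots,\phi_k$ be independent copies of a finitely supported
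random vector in a Hilbert space, with $\EE\phi=0$ and $\|\phi\|\le1$. If
$t\in(0,1]$ and $k\ge256/t^2$, then
\[
\PP\big(\operatorname{dist}(0,\operatorname{conv}\{\phi_1,\ldots,\phi_k\})>t\big)
\le e^{-kt/24}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the functions $f=(\tau-\langle\theta,\cdot\rangle)_+$
with $\tau\in[0,1]$, $\|\theta\|\le1$ and $\EE f(\phi)=t$. Put
$Z=\sup_{f\in\mathcal G}\{t-k^{-1}\sum_if(\phi_i)\}$.

If the distance exceeds $t$, some unit vector $\theta$ has
$\langle\theta,\phi_i\rangle\ge t$ for all $i$. The function
$(t-\langle\theta,\cdot\rangle)_+$ vanishes on the sample, and its mean is at least
$t$ by Jensen's inequality. A multiple of it, with factor at most one, belongs to
$\mathcal G$. Hence $Z\ge t$.

Members of $\mathcal G$ take values in $[0,2]$, so their variances are at most $2t$.
Symmetrization and contraction, with independent fair signs $\xi_i$, give
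\[
\EE Z\le\frac2k\Big(\EE\Big|\sum_i\xi_i\Big|+\EE\Big\|\sum_i\xi_i\phi_i\Big\|\Big)
\le\frac4{\sqrt k}\le\frac t4 .
\]
Apply \eqref{eq:bous} with $b=2$ and $s=kt/24$. Its threshold is at most
$t/4+t/2+t/36<t$.
\end{proof}

\subsection{Simultaneous Rounding}

Sampling from a fractional solution is a standard device for covering problems
\citep{long2001}. Here it must reproduce each investor's payoff to accuracy
$\sqrt\eta$ and each investor's first-order loss to the finer accuracy $\eta$.

\begin{lemma}[Rounding]\label{lem:round}
Let Assumption~\ref{ass}(a) hold and $L\ge1$. There is $C_L$, depending only on
$L,\gamma,R$, with the following property. Let $\eta\in(0,1]$, let $z\in\RR_+^d$
have $\|z\|_1\ge1$, and let $S$ consist of at least $C_L\|z\|_1/\eta$ independent
draws from $z/\|z\|_1$. With probability at least $1-\exp(-\eta^{-1/2})$, for every
$u\in\cU_\gamma$ and $w\in\Delta_d$ with
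\[
w\le z\qquad\text{and}\qquad U(w)\ge U^*-L\eta,
\]
some portfolio $\tilde w$, supported on at most $C_L/\eta$ assets of $S$, satisfies
$U(\tilde w)\ge U(w)-\eta$.
\end{lemma}

\begin{proof}
Put $L'=L+1$ and $t=\sqrt\eta$. In the first three steps, fix one utility $u$ and
one portfolio $w\le z$ with $U^*-U(w)\le L'\eta$. Capital letters denote the
payoffs of portfolios, and $\|\cdot\|$ is the $L^2$ norm.

\emph{Step 1: decomposition of the loss.} Let $w^*$ maximize $U$, and set
$r_j=\EE[u'(W^*)(W^*-X_j)]$. Optimality gives $r_j\ge0$, and
\[
U^*-U(w)=r^\top w+\EE[u(W^*)+u'(W^*)(W-W^*)-u(W)].
\]
Both terms are nonnegative. With \eqref{eq:breg}, this yields $r^\top w\le L'\eta$
and $\|u'(W)-u'(W^*)\|\le\sqrt{2\gamma L'}\,t$. Since $u'$ is $\gamma$-Lipschitz,
every portfolio $\tilde w$ satisfies
\begin{align}
U(w)-U(\tilde w)&\le-\EE[u'(W)(\tilde W-W)]+\tfrac\gamma2\|\tilde W-W\|^2\notag\\
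&\le r^\top(\tilde w-w)+\sqrt{2\gamma L'}\,t\,\|\tilde W-W\|
+\tfrac\gamma2\|\tilde W-W\|^2 .\label{eq:loss}
\end{align}

\emph{Step 2: truncation and embedding.} Let $a\in(0,1/2]$ be a constant to be
fixed below, and let $J=\{j:r_j\le L't/a\}$. By Markov's inequality,
$\sum_{j\notin J}w_j\le at$. Let $w'$ be $w$ restricted to $J$ and renormalized. Then
\[
\|W'-W\|\le2Rat,\qquad r^\top w'\le r^\top w .
\]
For $j\in J$, the vector $\psi_j=(X_j,\,ar_j/(L't))\in L^2\oplus\RR$ has norm at
most $R+1$. Draw $k$ indices independently from $w'$. Apply Lemma~\ref{lem:hull} to
the vectors $\psi_j$, centered and divided by $2R+2$, at distance
$a^2t/(L'(2R+2))$. There are constants $C',c'$, depending on $a,L,R$, with the
following property. If $k\ge C'/\eta$, then with probability at least $1-e^{-c'kt}$
some portfolio $\tilde w$ on the drawn indices has
$\|\sum_j(\tilde w_j-w_j')\psi_j\|\le a^2t/L'$. In that case
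\[
\|\tilde W-W\|\le(2R+1)at,\qquad r^\top(\tilde w-w)\le a\eta .
\]
By \eqref{eq:loss}, we can fix $a=a(L,\gamma,R)$ so that
$U(w)-U(\tilde w)\le\eta/3$.

\emph{Step 3: thinning.} Make at least $4k\|z\|_1$ draws from $z/\|z\|_1$. For the
analysis only, accept a draw $j$ with probability $w_j\mathbf 1\{j\in J\}/z_j\le1$.
Each draw is accepted with probability at least $1/(2\|z\|_1)$. By Chernoff's bound,
fewer than $k$ are accepted with probability at most $e^{-k/4}$. Given which draws
are accepted, their values are independent with law $w'$. Apply Step 2 to the first
$k$ of them. Taking $c'\le1/4$, we conclude that, except with probability
$2e^{-c'kt}$, the set $S$ supports a portfolio with at most $k$ assets and expected
utility at least $U(w)-\eta/3$.

\emph{Step 4: all investors.} By Lemma~\ref{lem:net} and $\EE W^2\le R^2$, there are
at most $\exp(C/t)$ utilities $u_i\in\cU_\gamma$ such that every $u\in\cU_\gamma$
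has $\sup_{\Delta_d}|U-U_i|\le\eta/3$ for some $i$. Let $w^i$ maximize $U_i$ over
$\{w\in\Delta_d:w\le z\}$. Apply Step 3 to each pair $(u_i,w^i)$ with
$U_i^*-U_i(w^i)\le L'\eta$. If $k$ is a sufficiently large multiple of $1/\eta$,
the total failure probability is at most
\[
2\exp(C/t-c'kt)\le\exp(-1/t).
\]
Suppose that no failure occurs. Given $u$ and $w$ as in the statement, choose $u_i$
close to $u$. Then $U_i(w^i)\ge U(w)-\eta/3\ge U_i^*-L'\eta$. The portfolio
$\tilde w$ obtained for $u_i$ therefore satisfies
\[
U(\tilde w)\ge U_i(\tilde w)-\eta/3\ge U_i(w^i)-2\eta/3\ge U(w)-\eta .\qedhere
\]
\end{proof}

\subsection{Proof of the Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A menu spans a coordinate subspace, so $F(\eps)\le A(\eps)$.

For $\Lambda(\eps)\le F(\eps)$ we use an Auerbach basis, as in the theory of
coresets for regression \citep{dasgupta2009}. Let $V$ be a subspace of dimension
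$K$ that serves $\cU$. By Auerbach's lemma, $V$ has a basis $b^1,\ldots,b^K$ with
$\|b^k\|_1=1$ such that each $w=\sum_k\alpha_kb^k$ has $|\alpha_k|\le\|w\|_1$. Put
$z_j=\sum_k|b^k_j|$. Then $\|z\|_1=K$, and every $w\in V\cap\Delta_d$ satisfies
$w\le z$. Both inequalities also hold at $\eps=0$.

Now let $z$ be feasible for \eqref{eq:relax}, so that $\|z\|_1\ge1$. Apply
Lemma~\ref{lem:round} to the market $e^\eps X$, with $eR$ in place of $R$,
$\eta=c_1\eps$ and $L=C_1/c_1$. The failure probability is at most
$\exp(-\eps^{-1/2})$, because $c_1\le1$. For $u\in\cU$, take $w\le z$ that serves
$u$ at fee $\eps$. By \eqref{eq:fee},
\[
\max_{w'\in\Delta_d}\EE u(e^\eps w'^\top X)\le U^*+C_1\eps
\le\EE u(e^\eps w^\top X)+L\eta .
\]
The lemma thus gives a portfolio $\tilde w$ on at most $C/\eps$ sampled assets with
$\EE u(e^\eps\tilde w^\top X)\ge U^*-c_1\eps$. By \eqref{eq:fee} again,
$\EE u(e^{2\eps}\tilde w^\top X)\ge U^*$. Taking an optimal $z$ proves the bound on
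$A(2\eps)$, and Corollary~\ref{cor} follows.
\end{proof}

\section{Estimation Error}

\begin{proof}[Proof of Theorem~\ref{thm:saa}]
Put $M=R^2/\eta$, and let $\bar X$ be $X$ clipped at $M$. For $t\in[1,M]$ define
\[
Z_t=\sup_{w\in\Delta_d}\Big|\frac1n\sum_i\min(w^\top\bar X^{(i)},t)
-\EE\min(w^\top\bar X,t)\Big| .
\]
Symmetrization, contraction and Bernstein's maximal inequality give
\[
\EE Z_t\le4\,\EE\max_j\Big|\frac1n\sum_i\xi_i\bar X^{(i)}_j\Big|
\le C\Big(R\sqrt{\frac{\log(2d)}n}+\frac{M\log(2d)}n\Big).
\]
The functions defining $Z_t$ are bounded by $M$ and have variance at most $R^2$.
Apply \eqref{eq:bous} at each point of a grid of $[1,M]$ with spacing at most
$\eta$. There are $O(\eta^{-2})$ points, and $Z_t$ is $2$-Lipschitz in $t$. Under
the stated condition on $n$, we get $\sup_tZ_t\le3\eta$ with probability at least
$1-\delta$. We work on this event.

A nondecreasing concave $e$-Lipschitz function on $[1,M]$ is a constant plus
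$\int\min(x,t)\,\nu(dt)$, for a nonnegative measure $\nu$ on $[1,M]$ of mass at
most $e$. Consequently, for $v\in\cN$, $a\in\{0,\eps\}$ and $w\in\Delta_d$,
\[
|H_{v,a}(w)-\EE v(e^aw^\top\bar X)|\le3e\eta .
\]
Removing the clipping changes the expectation by at most
$e\max_j\EE(X_j-M)_+\le e\eta$. Replacing $v$ by a utility $u$ with
$\varrho(u,v)\le\eta$ changes it by at most $e^2R^2\eta$. Choose the constant in
$\eta=c\eps$ so that these three errors total at most $\zeta=c_1\eps/8$. Then
\begin{equation}\label{eq:unif}
|H_{v,a}(w)-\EE u(e^aw^\top X)|\le\zeta\qquad\text{whenever }\varrho(u,v)\le\eta .
\end{equation}

Let $z$ be feasible for \eqref{eq:relax}. Given $v\in\cN$, take a nearby $u\in\cU$
and a portfolio $w\le z$ that serves it. By \eqref{eq:unif},
$H_{v,\eps}(w)\ge U^*-\zeta\ge\max H_{v,0}-2\zeta$. Hence $z$ is feasible for
\eqref{eq:lp}, and $\|\hat z\|_1\le\Lambda(\eps)$.

Conversely, given $u\in\cU$, take a nearby $v\in\cN$. Then \eqref{eq:lp} and
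\eqref{eq:unif} give $\EE u(e^\eps(w^v)^\top X)\ge U^*-4\zeta=U^*-c_1\eps/2$. By
\eqref{eq:fee}, $w^v$ serves $u$ at fee $3\eps/2$. Thus $\hat z$ is feasible for
\eqref{eq:relax} at that fee, and Theorem~\ref{thm:main} gives the remaining
probabilistic claims.

Each $v$ is a minimum of affine functions, so one auxiliary variable for each pair
$(v,i)$ makes all the programs linear. Lemma~\ref{lem:net} then gives the running
time. Irrational coefficients may be rounded to an accuracy polynomial in $\eta$,
which only changes the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Under $P_0$, let the price relatives be independent and uniform on $\{1,2\}$. Under
$P_j$, change only the probability of $X_j=2$, to $1/2+10\eps$. By symmetry and
concavity, asset $j$ and the equally weighted portfolio of the other assets give
exact two-fund separation. The risk-neutral investor is not served at fee $3\eps$
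without asset $j$, because $\frac32e^{3\eps}<\frac32+10\eps$.

Let $E_j$ be the event that the output contains $j$ and has at most $\sqrt d$
elements. Then $P_j^n(E_j)\ge1/2$ for all $j$, while $P_0^n(E_j)\le d^{-1/2}$ for
some $j$. For this $j$, the data processing inequality gives
\[
400\,n\eps^2\ge\mathrm{KL}(P_j^n\,\|\,P_0^n)\ge\tfrac14\log d-\log2\ge\tfrac18\log d .
\qedhere
\]
\end{proof}

\section{Lower Bounds}

\subsection{Block Markets}

The remaining proofs use one construction, in which assets act as affine functions
of an investor's local risk aversion. Fix a rational
$\kappa\in(0,\min(\gamma,1)/5]$ depending only on $\gamma$. Given an integer $T$
and $h>0$, take $2T$ equally likely states $(b,\pm)$, $b\in[T]$. To an affine
function $\ell(\pi)=a^\top\pi+\mu$ on $\RR^T$ associate the payoff
\[
P[\ell](b,\pm)=3+\frac bT\pm ha_b+\frac{\kappa h^2}{2T}\,\mu .
\]
The map $\ell\mapsto P[\ell]$ preserves convex combinations. For a positive
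function $\theta$ of the state, with mean $\bar\theta$, define
\[
\pi_b(\theta)=\frac{\theta(b,+)-\theta(b,-)}{\kappa h\bar\theta}.
\]
Direct computation gives
\begin{equation}\label{eq:price}
\EE\big[\theta\,(P[\ell]-P[\ell'])\big]
=\frac{\kappa h^2\bar\theta}{2T}\,(\ell-\ell')(\pi(\theta)).
\end{equation}

\begin{lemma}[Realizing Marginal Utilities]\label{lem:block}
Let $W=P[\ell]$ take values in $[2,5]$, where $\ell(\pi)=a^\top\pi+\mu$.
\begin{enumerate}
\item[(a)] If $u$ is concave and differentiable with $u'>0$, then
$a_b\,\pi_b(u'(W))\le0$ for all $b$.
\item[(b)] Suppose that $1\le|a_b|<1/(2Th)$ for all $b$. Let $\pi^*\in\{0,1\}^T$
be such that $a_b<0$ whenever $\pi_b^*=1$. Then some $u\in\cU_\gamma$, linear on
$[1,2]$ and with $u'\ge1/2$, has $\pi(u'(W))=\pi^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $u'$ is nonincreasing. For (b), let $I_b$ be the interval
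between $W(b,+)$ and $W(b,-)$. These intervals are disjoint and have length at
least $2h$. Let $u'$ start at one, decrease linearly by $\beta\pi_b^*$ across
$I_b$, and be constant elsewhere. For $\theta=u'(W)$ we have
$\theta(b,+)-\theta(b,-)=\beta\pi^*_b$ and $\bar\theta=1-\beta Q$, where
$Q\in[0,T]$ does not depend on $\beta$. The choice $\beta=\kappa h/(1+\kappa hQ)$
gives $\beta=\kappa h\bar\theta$, and hence $\pi(\theta)=\pi^*$. Since $Th<1/2$, we
have $u'\ge1-\kappa hT\ge1/2$. Finally $|u''|\le\kappa/2$, and $u''$ vanishes
outside $[2,5]$. Relative risk aversion is therefore at most $5\kappa\le\gamma$.
\end{proof}

For a binary word $\sigma$, write
$d_\sigma(\pi)=\sum_b[\sigma_b(1-\pi_b)+(1-\sigma_b)\pi_b]$. This affine function
equals the Hamming distance from $\sigma$ when $\pi$ is binary. By the greedy
Gilbert--Varshamov construction and Hoeffding's inequality, $\{0,1\}^p$ contains at
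least $e^{p/8}$ words at mutual distance at least $p/4$, and at least $e^{p/18}$
words at mutual distance at least $p/3$.

\subsection{Proof of Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $T=\lfloor c_2\eps^{-1/2}\rfloor$, with $c_2$ small, and $h=1/(8T)$. Choose
$K\le e^{T/8}$ words $\sigma\in\{0,1\}^T$ at mutual distance at least $T/4$. Put
\[
\ell_\sigma(\pi)=-2\sum_b\pi_b-d_\sigma(\pi).
\]
Its linear coefficients lie in $\{-3,-1\}$, and $P[\ell_\sigma]$ takes values in
$[2,5]$. Lemma~\ref{lem:block}(b) gives a utility $u_\sigma$ for which
$\theta_\sigma=u_\sigma'(P[\ell_\sigma])$ has $\pi(\theta_\sigma)=\sigma$. By
\eqref{eq:price}, every other word $\tau$ satisfies
\begin{equation}\label{eq:margin}
\EE\big[\theta_\sigma(P[\ell_\tau]-P[\ell_\sigma])\big]\le-\kappa h^2/16 .
\end{equation}

The market has a group of $N=\lceil1/\eps\rceil$ assets for each word. Toss a fair
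coin. On heads, draw a block state, and let every asset in group $\sigma$ pay
$P[\ell_\sigma]$. On tails, let all $KN$ price relatives be independent and uniform
on $\{1,2\}$. The law is invariant under permutations within groups. By concavity,
the $K$ equally weighted group portfolios give $F(0)\le K$.

Define $\bar u_\sigma\in\cU_\gamma$ by $\bar u_\sigma'(x)=x^{-\gamma}$ on $[1,2]$
and $\bar u_\sigma'=2^{-\gamma}u_\sigma'$ on $[2,\infty)$. Let $w$ be a portfolio
with total weight $\omega$ on group $\sigma$. On heads, concavity and
\eqref{eq:margin} show that its conditional expected utility is lower than that of
fund $\sigma$ by at least $ch^2(1-\omega)$. On tails, its payoff has mean $3/2$ and
variance $\|w\|_2^2/4$. As $c\le-\bar u_\sigma''\le\gamma$ on $[1,2]$, its
conditional expected utility is at most $\bar u_\sigma(3/2)-c\|w\|_2^2$, whereas
that of fund $\sigma$ is at least $\bar u_\sigma(3/2)-\gamma/(8N)$. If $w$ serves
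$\bar u_\sigma$ at fee $\eps$, then \eqref{eq:fee} implies
\[
h^2(1-\omega)+\|w\|_2^2\le C\eps ,
\]
where $C$ does not depend on $c_2$. For small $c_2$ this forces $\omega\ge1/2$. By
the Cauchy--Schwarz inequality, $w$ holds at least $\omega^2/\|w\|_2^2\ge c/\eps$
assets from group $\sigma$. Summing over the $K$ groups completes the proof.
\end{proof}

\subsection{Proof of the Computational Lower Bound}

We use the following form of the PCP theorem \citep{dinur2007}, combined with the
standard reduction to bounded occurrence \citep{py1991}. There are a rational
$\alpha\in(0,1)$ and an integer $D\ge1$ such that a 3-SAT instance of size $m_0$
can be transformed in polynomial time into one with
$m\le m_0\,\mathrm{polylog}(m_0)$ clauses and the following properties. Each clause
has three distinct variables, and each variable occurs in at most $D$ clauses.
Satisfiable instances remain satisfiable. For unsatisfiable instances, no
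assignment satisfies more than $(1-\alpha)m$ clauses. By the sparsification lemma
\citep{ipz2001}, ETH rules out distinguishing these cases in time
$\exp(O(m^{1-\delta'}))$ for any $\delta'>0$.

The reduction makes complementary slackness evaluate the clauses, an idea familiar
from multilevel programming \citep{jeroslow1985}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The market.} Fix an integer $r>1/\delta$ and let $K=m^r$. We may assume that
$m$ is large. Choose $K$ words $\sigma\in\{0,1\}^{4m}$ at mutual distance at least
$m$. To do so in polynomial time, run the greedy construction with length
$p=\lceil18\log K\rceil$ and distance $p/3$, repeat each word $\lfloor4m/p\rfloor$
times, and pad with zeros.

Take one block for each variable and one for each of the $4m$ code positions, and
call these the \emph{input} blocks. Take also one \emph{term} block for each of the
seven satisfying assignments of each clause. Thus $11m\le T\le14m$. A term $t$ is a
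conjunction of three literals. Let $g_t(\pi)$ be the sum of their values minus two,
where a literal has value $\pi_i$ or $1-\pi_i$. On binary inputs,
$\sum_tg_t(\pi)_+$ counts the satisfied clauses.

Set $h=1/(200Dm)$ and $\ell_0(\pi)=\sum_t\pi_t-(2D+1)\sum_i\pi_i$, where $t$ ranges
over terms and $i$ over inputs. Each asset has payoff $P[\ell_0+f]$, with $f$
listed in Table~\ref{tab}. There $d_\sigma$ is applied to the code blocks only.

\begin{table}[ht]\centering
\begin{tabular}{lll}
\toprule
\textbf{Asset} & \textbf{Function $f(\pi)$} & \textbf{In the menu $S$}\\
\midrule
Base & $0$ & yes\\
Two for each input $i$ & $25m(\pi_i-1)$ and $-25m\,\pi_i$ & yes\\
One for each term $t$ & $25m(g_t(\pi)-\pi_t)$ & yes\\
One for each word $\sigma$ & $f_\sigma=\sum_t\pi_t-d_\sigma(\pi)-(1-\alpha)m$ & no\\
\bottomrule
\end{tabular}
\caption{The assets in the reduction.}\label{tab}
\end{table}

All payoffs are rational and lie in $[2,5]$. We have $n=2T$, $|S|\le21m+1$ and
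$d=K+|S|$. For large $m$, therefore, $|S|\le d^\delta$ and $K\ge d/2$.

\emph{Unsatisfiable instances give (i).} Every nondecreasing concave utility is a
uniform limit on $[2,5]$ of smooth concave functions with positive derivative. It
suffices to treat such a function $u$. Let $w$ maximize its expected utility over
portfolios on $S$. Write $W$ for the payoff of $w$, and put $\pi=\pi(u'(W))$.
Define $\lambda\ge0$ by $25m\lambda=\max_{f\in S}f(\pi)$. By \eqref{eq:price} and
the first-order conditions, every asset held by $w$ attains this maximum.

The input assets show that $-\lambda\le\pi_i\le1+\lambda$ for each input $i$. Let
$\bar\pi$ be the inputs clipped to $[0,1]$. Now consider a term $t$ with $\pi_t>0$.
The coefficient of $\pi_t$ in the affine function describing $W$ is $1-25m\,w_t$,
where $w_t$ is the weight of the asset of term $t$. Lemma~\ref{lem:block}(a) forces
$w_t>0$, so $g_t(\pi)-\pi_t=\lambda\ge0$. Hence every term satisfies
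\[
\pi_t\le g_t(\pi)_+\le g_t(\bar\pi)_++3\lambda .
\]
The function $\sum_t(g_t)_+$ is convex. Its maximum over the cube is attained at a
binary point, and is thus at most $(1-\alpha)m$. Also
$-d_\sigma(\pi)\le4m\lambda$. It follows that
\[
f_\sigma(\pi)\le21m\lambda+4m\lambda=25m\lambda\qquad\text{for every }\sigma .
\]
So $w$ satisfies the first-order conditions in the whole market. By concavity, it
is optimal there.

\emph{Satisfiable instances give (ii).} Fix a satisfying assignment and a word
$\sigma$. Let $\pi^*$ equal the assignment on the variable blocks and $\sigma$ on
the code blocks, and put $\pi_t^*=g_t(\pi^*)_+$ on the term blocks. Exactly one term
of each clause has $\pi_t^*=1$. Put weight $2/(25m)$ on the asset of each of these
$m$ terms, and the rest on the base asset. The payoff is
\[
W=P\Big[\ell_0+2\sum_{t:\,\pi_t^*=1}(g_t-\pi_t)\Big].
\]
The linear coefficients are $-1$ on those terms, $+1$ on the other terms, and in
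$[-4D-1,-1]$ on the inputs. Since $2Th(4D+1)\le0.7$, Lemma~\ref{lem:block}(b)
gives $u\in\cU_\gamma$ with $u'\ge1/2$ and $\pi(u'(W))=\pi^*$.

Every $f\in S$ has $f(\pi^*)\le0$, with equality for the assets held. For a word
$\tau$ we have $f_\tau(\pi^*)=\alpha m-d_\tau(\sigma)$, which equals $\alpha m$ if
$\tau=\sigma$ and is negative otherwise. By \eqref{eq:price},
\begin{equation}\label{eq:alpha}
ch^2\le\EE[u'(W)(X_\sigma-W)]\le h^2,\qquad
\EE[u'(W)(X_j-W)]\le0\quad(j\ne\sigma).
\end{equation}
The affine functions of $X_\sigma$ and $W$ differ by at most $2D+3$ in each linear
coefficient and by at most $9m$ in the constant. Thus $|X_\sigma-W|\le Ch$. Moving
a fraction $s$ of wealth into asset $\sigma$ gains at least $csh^2-Cs^2h^2$, so
\[
U^*\ge\EE u(W)+c_3h^2
\]
for some $c_3>0$. On the other hand, concavity and \eqref{eq:alpha} give
$U(w)\le\EE u(W)+h^2w_\sigma$ for every portfolio $w$.

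Take $\eps=c_4h^2$, where $0<c_4\le c_3/(2C_1)$ is a small rational constant. By
\eqref{eq:fee}, every portfolio that serves $u$ at fee $\eps$ has
$w_\sigma\ge c_3/2$. Any feasible vector of limits therefore has
$z_\sigma\ge c_3/2$ for every word $\sigma$. Hence
$\Lambda(\eps)\ge c_3K/2\ge cd$.

\emph{Conclusion.} The reduction takes polynomial time, and $\eps\asymp m^{-2}$
while $n\asymp m$. This proves NP-hardness. An algorithm with running time
$\exp(\eps^{-1/2+\delta})\poly(n,d)$ would distinguish the two kinds of formula in
time $\exp(O(m^{1-2\delta}))$, contrary to ETH. Finally, take $K=1$ in the same
construction. The menu $S$ then omits one asset, and it serves every nondecreasing
concave utility at fee zero exactly when the formula is unsatisfiable.
\end{proof}

\end{document}
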